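# A Short Derivation of the Breakdown Points of Regression-Free Scale Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rousseeuw and Hubert (1996) estimate the error scale in simple regression from the vertical heights of data triangles. We give a short and complete proof of their breakdown theorem for the quantiles of all heights, under their assumption that no three observations are collinear. One determinant inequality reduces implosion to a count of collinear triples in the projective plane. The optimal breakdown point, 34.7%, turns out to be $2\sin(\pi/18)$. We also prove their results for the repeated median height and for adjacent triangles. For adjacent triangles we obtain the explosion formula and the optimality of the 0.4-quantile when the regressor values are distinct, and show that both can fail when there are ties.

**Keywords:** Breakdown point; Collinear triples; Implosion; Projective plane.

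## 1 Introduction

Consider bivariate observations $z_i=(x_i,y_i)$ following the model

$$y_i=\beta_0+\beta_1x_i+e_i,\qquad i=1,\dots,n, \tag{1.1}$$

in which outliers may affect either coordinate. Rousseeuw and Hubert (1996), henceforth RH, showed how to estimate the scale of the errors without fitting a line. Extending the location-free estimators of Rousseeuw and Croux (1993), they assign a height to each triangle of observations and summarize these heights by a quantile or a repeated median.

RH give three breakdown theorems. We take as the main one their Theorem 2, which determines both breakdown points of every quantile of all heights, but we treat all three. The difficult step is to show that too few outliers cannot drive a quantile to zero. This requires lower bounds on heights that hold wherever the outliers lie, whether near an observation, near a line through two observations, or far away. RH state such bounds and omit their verification.

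Our proof avoids estimating these bounds. A height is at least the absolute determinant of three unit vectors, so by compactness, heights that tend to zero produce triples that are exactly collinear. These are easy to count.

Section 2 recalls the estimators and Section 3 states the results. Section 4 shows that one assertion of RH on adjacent triangles needs an extra hypothesis. Section 5 compares the argument with earlier work, and Section 6 concludes. The theorems are proved in the Appendix, using no result of RH.

## 2 Description of the estimators

For $z=(x,y)$ write $\tilde z=(1,x,y)$. Let $w(a,b,c)$ be the range of the abscissas of three points $a,b,c$. Their *height* is

$$h(a,b,c)=\frac{|\det(\tilde a,\tilde b,\tilde c)|}{w(a,b,c)}, \tag{2.1}$$

with $h=0$ if $w=0$. Expanding the determinant gives the definition of RH, namely the vertical distance from the middle point to the segment joining the outer two. The height vanishes exactly when the points are collinear. If $a$ and $b$ have the same abscissa, then

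$$h(a,b,c)\le |y_a-y_b|\quad\text{for every } c. \tag{2.2}$$

Let $n\ge3$ and $0<\alpha\le1$. The three estimators are

$$R=\operatorname*{med}_i\ \operatorname*{med}_{j\ne i}\ \operatorname*{med}_{k\ne i,j}\ h(z_i,z_j,z_k),$$

$$Q_{all}^\alpha=\{h(z_i,z_j,z_k);\ i<j<k\}_{(q)},\qquad q=\Big\lfloor\alpha\tbinom n3\Big\rfloor,$$

$$Q_{adj}^\alpha=\{h(z_i,z_{i+1},z_{i+2});\ 1\le i\le n-2\}_{(\ell)},\qquad \ell=\lfloor\alpha(n-2)\rfloor .$$

The subscripts denote order statistics, whose ranks are assumed to be at least 1. The median of an even number of values is the mean of the middle two. We drop the consistency factors, which do not affect breakdown.

For $Q_{adj}^\alpha$ the sample is first sorted by abscissa. RH give no rule for ties, and we sort tied points by ordinate, which preserves regression invariance.

## 3 Breakdown points

Let $Z'$ range over the samples obtained by replacing $m$ points of $Z$. An estimator $S$ *explodes* if $\sup S(Z')=\infty$ and *implodes* if $\inf S(Z')=0$. Following Donoho and Huber (1983) and RH, we write $\varepsilon_n^+(S,Z)$ and $\varepsilon_n^-(S,Z)$ for the least fractions $m/n$ at which these events occur. Their limits as $n\to\infty$ are $\varepsilon^+$ and $\varepsilon^-$, and $\varepsilon^*$ is the limit of their minimum.

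The sample $Z$ is in *general position* if no three of its points are collinear. This allows two observations to share an abscissa. The theorems are numbered as in RH.

**Theorem 1.** *If $Z$ is in general position, then*

$$\varepsilon_n^+(R,Z)=\Big\lfloor\frac{n-1}2\Big\rfloor\Big/n\qquad\text{and}\qquad\varepsilon_n^-(R,Z)=\Big\lfloor\frac n2\Big\rfloor\Big/n .$$

*In particular $\varepsilon^*(R)=50\%$.*

**Theorem 2.** *For $0<\alpha\le1$ and any sequence of samples in general position,*

$$\varepsilon^+(Q_{all}^\alpha)=1-\sqrt[3]{\alpha}\qquad\text{and}\qquad\varepsilon^-(Q_{all}^\alpha)=\frac12-\sin\Big(\frac13\arcsin(1-2\alpha)\Big). \tag{3.1}$$

*The largest value of $\varepsilon^*(Q_{all}^\alpha)$ is $2\sin(\pi/18)\approx34.7\%$. It is attained only at $\alpha=(1-2\sin(\pi/18))^3\approx0.278$.*

RH write the second formula piecewise, in terms of

$$\theta_\alpha=\frac13\arctan\frac{\sqrt{\alpha(1-\alpha)}}{\frac12-\alpha}.$$

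To recover their form, put $\varphi=\arcsin(1-2\alpha)$. The argument of the arctangent is $\cot\varphi$, so $\varphi/3=\pm\pi/6-\theta_\alpha$, with the upper sign for $\alpha<\frac12$ and the lower sign for $\alpha>\frac12$. Thus (3.1) reads $\varepsilon^-=\frac12\mp\frac12\cos\theta_\alpha+\frac{\sqrt3}2\sin\theta_\alpha$, and it equals $\frac12$ at $\alpha=\frac12$.

**Theorem 3.** *If $Z$ is in general position, then*

$$\varepsilon_n^-(Q_{adj}^\alpha,Z)=\Big\lceil\frac\ell2\Big\rceil\Big/n\qquad\text{and}\qquad\varepsilon_n^+(Q_{adj}^\alpha,Z)\ge\Big\lceil\frac{n-1-\ell}3\Big\rceil\Big/n, \tag{3.2}$$

*so that $\varepsilon^*(Q_{adj}^{0.4})=20\%$. If moreover the abscissas are distinct, the inequality is an equality and $\alpha=0.4$ maximizes $\varepsilon^*(Q_{adj}^\alpha)$.*

Theorems 1 and 2 have the full strength of the original statements. In Theorem 3, RH assert the last two conclusions under general position alone. The next section shows that this is not enough.

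## 4 Examples with tied regressor values

Take the five points $(-3,\pm4)$, $(0,5)$, $(3,\pm4)$. They lie on a circle, so they are in general position. Here $Q_{adj}^{0.4}$ is the least of three heights, and equality in (3.2) would mean that one outlier $p$ can make all three large. For this, $p$ must be in the middle of the sorted sample $a,b,p,c,d$. Only three abscissas are available to the other four points, so one of the pairs $(a,b)$, $(b,c)$, $(c,d)$ is tied. In the first and last case (2.2) bounds a height, and in the second $h(b,p,c)=0$. Equality therefore fails, whichever way ties are sorted.

The difference can persist in the limit. Suppose $Z$ is in general position and every abscissa occurs twice, as can be arranged on a circle. After $m$ replacements, at least $n-2m$ points belong to intact pairs. With our sorting rule, each of them has a neighbour in the sorted sample that lies on the vertical segment joining its pair. By (2.2), an adjacent triangle centred at such a point has bounded height. Hence at most $2m$ heights can be large, and

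$$\varepsilon_n^+(Q_{adj}^\alpha,Z)\ge\frac{n-1-\ell}{2n}.$$

Together with the implosion formula, this gives $\varepsilon^*(Q_{adj}^{1/2})=25\%$ for these designs. So $\alpha=0.4$ is not optimal for them.

## 5 Related approaches

The contaminations in the Appendix are those of RH with small adjustments: ordinates that are powers of a large number, copies of observations, and a shift of every third point. The binomial counts in Theorem 2 are also theirs. The proof of Theorem 1 is essentially their median count, with ties taken into account.

The simplification lies in the implosion bounds for the quantiles. For $Q_{all}^\alpha$, RH assert a uniform positive lower bound for sufficiently many triangles with one outlying vertex. Here Lemma 1 leaves only the fact that two distinct lines meet once.

For $Q_{adj}^\alpha$, RH distinguish patterns of outliers. They single out one outlier in three triangles and two outliers in five, and state that otherwise $k$ outliers lie in at most $2k$ triangles. However, $k$ outliers alternating with original points can lie in $2k+1$ triangles for every $k$, so further cases are needed. We delete the outliers one at a time, which makes their pattern irrelevant.

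Finally, the identity $\sin3t=3\sin t-4\sin^3t$ replaces both Cardano's formulas and the numerical search for the best $\alpha$.

Compactness is a familiar tool in this area. Tyler (1986) normalizes outliers to unit vectors and takes convergent subsequences to study the breakdown of scatter estimators. Appending a coordinate 1 is the classical passage to homogeneous coordinates, used in robust estimation by Kent and Tyler (1991). Our contribution is to connect these devices to triangle heights through (7.1), together with the deletion argument.

Gelper et al. (2009) adapted the adjacent-triangle estimator to time series, where the abscissas are the observation times; see also Caliskan et al. (2009). We know of no earlier proof of the theorems above other than that of RH.

## 6 Conclusions and outlook

The two formulas of Theorem 2 have a common interpretation. Up to a negligible fraction of triangles, one bad vertex lets a height explode, whereas two are needed to make it vanish. At contamination level $\varepsilon$, the thresholds are therefore $(1-\varepsilon)^3=\alpha$ and $3\varepsilon^2(1-\varepsilon)+\varepsilon^3=\alpha$.

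RH suggest studying families of triangles intermediate between the adjacent ones and all of them. Lemma 1 applies to any family, so a bound on its collinear triples gives a lower bound on its implosion breakdown point.

## 7 Appendix

Throughout, $Z$ is in general position. A contaminated sample has $m$ *new* points and $g=n-m$ *retained* points. All heights of $Z$ lie in some interval $[\delta,M]$ with $\delta>0$.

A point of the projective plane is a unit vector of $\mathbb R^3$ up to sign, and we identify $z\in\mathbb R^2$ with $v(z)=\tilde z/\|\tilde z\|$. Three points are *collinear* if their determinant is zero, which includes the case where two coincide. For ordinary points this is the usual notion. Two distinct points lie on exactly one line.

**Lemma 1.** *Let $\mathcal T$ be a family of triples of labels, and let $S$ be the $r$-th smallest of the corresponding heights, under any rule for labelling samples. Suppose $S$ implodes with $m$ replacements. Then there are points $p_1,\dots,p_n$ of the projective plane, consisting of $g$ retained points of $Z$ and $m$ new points, for which at least $r$ triples in $\mathcal T$ are collinear.*

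**Proof.** By Cauchy–Schwarz, $|x-x'|\le\sqrt{1+x^2}\sqrt{1+x'^2}$. Since every $\|\tilde z\|\ge1$, it follows that $w(a,b,c)\le\|\tilde a\|\,\|\tilde b\|\,\|\tilde c\|$. Hence (2.1) gives

$$|\det(v(a),v(b),v(c))|\le h(a,b,c), \tag{7.1}$$

where both sides vanish if $w=0$.

Take a sequence of contaminated samples with $S\to0$. Along a subsequence, the retained points and their labels are fixed and, the sphere being compact, all $n$ unit vectors converge. The $r$-th smallest absolute determinant over $\mathcal T$ is a continuous function of these vectors. By (7.1) it is zero at the limit. ∎

**Lemma 2.** *Take as new points $(u_s,L^s)$ for $s=1,\dots,m$, where the $u_s$ are fixed, distinct, and different from all $x_i$. As $L\to\infty$, the height of a triangle with a new vertex tends to infinity, unless its other two vertices are retained points with equal abscissas.*

**Proof.** The denominator of (2.1) is positive and does not depend on $L$. The determinant is a polynomial in $L$. If $(u_s,L^s)$ is a vertex, the coefficient of $L^s$ is, up to sign, the difference of the other two abscissas. ∎

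**Proof of Theorem 1.** A median of nonnegative numbers is at most $t$ if more than half of them are at most $t$. It is at least $t/2$ if at least half of them are at least $t$. Apply these facts to the three medians in turn, using the retained indices. Each median has at least $n-2$ entries, of which $m$ have a new index. Thus $R\le M$ if $2m<n-2$, and $R\ge\delta/8$ if $2m\le n-2$. This proves both lower bounds.

For implosion, let the new points be $m=\lfloor n/2\rfloor$ copies of one retained point. If $i$ labels one of the $m+1$ coinciding points, then for every $j$ at least $m>(n-2)/2$ of the inner heights vanish. So the middle median vanishes for $m+1>n/2$ values of $i$, and $R=0$.

For explosion, use Lemma 2 with $m=\lfloor(n-1)/2\rfloor$. If $n=3$, it suffices to retain two points with different abscissas. If $n\ge4$, let $i$ and $j$ label any points with different abscissas. Of the $n-2$ inner heights, $m$ diverge if both points are retained, and at least $n-3$ diverge otherwise. In either case the inner median diverges. For each $i$ this covers all $j$ but at most one, so $R\to\infty$. ∎

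**Proof of Theorem 2.** Write $\varepsilon=m/n$. The $O(1/n)$ terms below are uniform in $m$.

*Explosion.* The $\binom g3$ retained triangles have height at most $M$, so there is no explosion if $\binom g3\ge q$. In Lemma 2 all other heights diverge, with at most $mg/2\le n^2$ exceptions. So there is explosion if $\binom g3+n^2<q$. Since

$$\binom g3\Big/\binom n3=(1-\varepsilon)^3+O(1/n)\qquad\text{and}\qquad q\Big/\binom n3\to\alpha,$$

we obtain $(1-\varepsilon^+)^3=\alpha$.

*Implosion.* Let $g\ge1$. Any point $p$ of the projective plane is collinear with at most $g-1$ pairs of retained points. Indeed, if $p$ coincides with a retained point, these are the pairs containing that point. Otherwise the pairs are disjoint, because for distinct retained points $a,b,c$ the lines $ab$ and $ac$ meet only at $a$.

Each new point therefore forms a noncollinear triple with at least $\binom g2-(g-1)=\binom{g-1}2$ retained pairs. So the number of collinear triples is at most

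$$K=\binom n3-\binom g3-m\binom{g-1}2 .$$

By Lemma 1, implosion requires $K\ge q$. Conversely, if all new points are copies of one retained point, exactly $K$ heights vanish. Hence implosion occurs if and only if $K\ge q$. Now

$$K\Big/\binom n3=1-(1-\varepsilon)^3-3\varepsilon(1-\varepsilon)^2+O(1/n)=3\varepsilon^2-2\varepsilon^3+O(1/n).$$

The last polynomial increases strictly from 0 to 1 on $[0,1]$, so $\varepsilon^-$ is the point where it equals $\alpha$. Substituting $\varepsilon=\frac12-\sin t$ with $|t|\le\pi/6$ turns this equation into $\sin3t=1-2\alpha$, which gives (3.1).

*The best quantile.* As $\alpha$ grows, $\varepsilon^+$ decreases strictly and $\varepsilon^-$ increases strictly. Their minimum is thus largest at their common value, which satisfies $(1-\varepsilon)^3=3\varepsilon^2-2\varepsilon^3$, that is, $3\varepsilon-\varepsilon^3=1$. With $\varepsilon=2\sin t$ and $0\le t\le\pi/6$, this says $\sin3t=\frac12$. Hence $\varepsilon=2\sin(\pi/18)$ and $\alpha=(1-\varepsilon)^3$. ∎

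**Proof of Theorem 3.** Label $Z$ in sorted order.

*Implosion.* We claim that deleting one term $p$ from a finite sequence of projective points lowers the number of collinear consecutive triples by at most two. Only triples containing $p$ are lost, so it suffices to consider a stretch $a,b,p,c,d$ in which $abp$, $bpc$ and $pcd$ are all collinear. If $p=b$, then $bcd$ is collinear. If $p\ne b$, then $a$ and $c$ lie on the line $bp$, so $abc$ is collinear. In both cases the deletion creates a collinear consecutive triple, which proves the claim.

If $m$ replacements cause implosion, Lemma 1 gives a sequence with at least $\ell$ collinear consecutive triples. Deleting its $m$ new points leaves none, by general position. Hence $2m\ge\ell$.

Conversely, let $m=\lceil\ell/2\rceil$, so that $2m+1\le n$. Replace $z_{2j+1}$ by $z_{2j}$ for $j=1,\dots,m$. The sample remains sorted, and each of its first $\ell$ triangles has a repeated vertex. Thus $Q_{adj}^\alpha=0$.

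*Explosion.* At most $3m$ adjacent triangles have a new vertex, and the others have height at most $M$. Explosion needs $n-1-\ell$ large heights, so it requires $3m\ge n-1-\ell$.

Conversely, suppose the abscissas are distinct, and let $m=\lceil(n-1-\ell)/3\rceil$, so that $3m\le n$. Add $L$ to the ordinates of $z_3,z_6,\dots,z_{3m}$. Each of the first $n-1-\ell$ triangles has exactly one shifted vertex, so by (2.1) its height diverges with $L$. Thus $Q_{adj}^\alpha\to\infty$.

The right-hand sides in (3.2) tend to $\alpha/2$ and $(1-\alpha)/3$. Their minimum is largest at $\alpha=0.4$, where both equal $1/5$. This gives the remaining assertions. ∎
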